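# Kernel representations of generic high-order systems from periodically missing inputs and outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to model a linear time-invariant system from incomplete data is to collect the left kernels of complete submatrices of a Hankel matrix. We ask which periodic patterns of missing inputs and outputs allow this, and how deep the Hankel matrix must be. We consider exact, sufficiently rich data from a generic system with $m$ inputs, $p$ outputs and order $n\ge p(N-1)$, where $N$ is the period and each variable is measured at least once per period. The collected annihilators describe the system, up to a bounded margin at the ends of the window, if and only if the pattern reduced modulo $Q$ has more than $mQ+p$ measured entries for every divisor $Q>1$ of $N$. For a fixed pattern, the required depth is $\gamma n+O(1)$ with an explicit $\gamma$. If one sample per period is complete and no sample lacks more than $p$ entries, both results apply to the unmodified algorithm of Alsalti, Markovsky, Lopez and Müller. This includes short periods for which that algorithm had been stated to fail.

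## I. Introduction

The fundamental lemma [2] and its extensions [3], [4] describe a linear time-invariant (LTI) system by a Hankel matrix of measured data. To determine the system, they need uninterrupted windows longer than its lag $\ell$. Multirate sensors and shared communication channels omit data periodically, and when the period is short no such window exists.

Markovsky [5] proposed to extract annihilators from complete submatrices of an incomplete Hankel matrix. Alsalti, Markovsky, Lopez and Müller [1] developed this into an algorithm for multivariable systems. Their guarantee of success covers one pattern, in which all inputs are measured and one output sample in every $\ell+1$ is lost. They state that the algorithm fails for shorter periods [1, Sec. V]. They also report from simulations that the $p$ lost entries may include inputs [1, Sec. VIII].

Other results for periodic patterns use different methods. Lifting followed by a matrix root handles missing outputs under an assumption on the eigenvalues [6]. Cyclic reformulation handles multirate outputs with known inputs [7]. Generic identifiability from mixed-frequency second moments is studied in [8].

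A complete submatrix can only reveal a law that involves measured entries alone. We therefore ask: *for which patterns do these laws imply all the others, and at what depth?* The classical dual-rate model shows what can go wrong, since eliminating unmeasured outputs adds rotated copies of the poles [9]. To our knowledge, neither a classification of patterns nor a formula for the depth is available.

We make the following contributions, for noise-free data and period-$N$ patterns that measure every variable.

1. For generic systems of order $n\ge p(N-1)$, we characterize the patterns whose annihilators yield a kernel representation, allowing samples at the ends of the window to be eliminated. The criterion is one count for each divisor of $N$.
2. For the same systems, we determine the required depth up to an additive constant independent of $n$.
3. We show that both results hold for the algorithm of [1] itself when one sample per period is complete and none lacks more than $p$ entries. In this range of orders, it tolerates the loss of any $p$ fixed entries of every $N$th sample exactly when $N\ge3$.
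4. When all inputs are measured, we prove the criterion for every order under explicit conditions on the system.

Section II fixes notation and Section III formulates the problem. Sections IV and V give the criterion and the depth. Section VI treats completely measured inputs, Section VII contains examples, and Section VIII discusses limitations. The depth theorem is proved in the Appendix.

## II. Preliminaries

We write $\mathbb Z_N$ for the integers modulo $N$, $[a,b]$ for an integer interval, and $\sigma$ for the shift $(\sigma w)(t)=w(t+1)$. The columns of the Hankel matrix $\mathscr H_d(w)$ are the length-$d$ windows of $w$. The restriction of a behavior $\mathscr B$ to $[0,d-1]$ is $\mathscr B|_d$.

Let $\mathscr B$ be an LTI system with $m\ge0$ inputs, $p\ge1$ outputs and $q=m+p$ variables. It has a *row-reduced* kernel representation $\mathscr B=\ker R(\sigma)$ (see [3], [10]). This means that the rows $r_1,\dots,r_p$ of $R$ have degrees $\ell_1\le\dots\le\ell_p$, and that the matrix $R_\infty$ of their leading coefficients has rank $p$. The order is $n=\sum_a\ell_a$ and the lag is $\ell=\ell_p$. For $d\ge\ell$, the space $\mathscr B|_d$ is defined by the $pd-n$ independent equations

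$$
(r_a(\sigma)w)(t)=0,\qquad 0\le t<d-\ell_a,\quad a\in[1,p]. \tag{1}
$$

Thus $\dim\mathscr B|_d=md+n$. For $d\ge\ell+1$, the annihilators of $\mathscr B|_d$ form a kernel representation. If $R(0)$ has rank $p$, every trajectory can also be continued backwards in time.

Generic systems of order $n$ have row degrees that differ by at most one. Let $\mathcal R_n$ be the vector space of $p\times q$ polynomial matrices with these bounds on the row degrees. A statement holds for a *generic system of order $n$* if it holds for all $R\in\mathcal R_n$ outside the zero set of a nonzero polynomial. We work over $\mathbb C$ in the proofs. This changes no ranks, and the exceptional real matrices form a set of measure zero.

We use two known results. The fundamental lemma [2] states that $\operatorname{im}\mathscr H_L(w)=\mathscr B|_L$ if $w$ comes from a controllable system with $n$ states and its input $u$ is persistently exciting of order $n+L$, i.e., $\mathscr H_{n+L}(u)$ has full row rank. The second is the linear form of Rado's theorem.

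**Lemma 1** ([11], [12]). *Let $V_a$, $a\in I$, be finitely many subspaces of a finite-dimensional complex vector space. Generic vectors $x_a\in V_a$ span a space of dimension*

$$
\min_{J\subseteq I}\Big(\dim\sum_{a\in J}V_a+|I\setminus J|\Big).
$$

## III. Annihilators from periodically missing data

### A. Problem formulation

A *pattern* of period $N\ge2$ consists of nonempty sets $S_1,\dots,S_q\subseteq\mathbb Z_N$. The entry $w_i(t)$ is measured if $t\bmod N\in S_i$. We denote the incomplete record by $w^-$.

A column of $\mathscr H_d(w^-)$ has *phase* $j\in\mathbb Z_N$ if it starts at a time congruent to $j$. Its measured positions are

$$
\Omega_j=\{(t,i):0\le t<d,\ t+j\in S_i\}.
$$

The columns of phase $j$ and the rows $\Omega_j$ form a complete submatrix $\bar H_j$. Let $U_j$ be the space of annihilators of $\mathscr B|_d$ supported on $\Omega_j$.

We call the data *rich at depth $d$* if, for each $j$, the length-$d$ windows of $w$ of phase $j$ span $\mathscr B|_d$. In that case $U_j$ is the left kernel of $\bar H_j$, padded with zeros. Richness can be ensured through the input.

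**Lemma 2.** *Let $\mathscr B$ be controllable with $m\ge1$. If the lifted input $k\mapsto(u(kN),\dots,u(kN+N-1))$ is persistently exciting of order $n+\lceil d/N\rceil+1$, then the data are rich at depth $d$.*

*Proof.* Take a minimal realization $(A,B,C,D)$. The lifted pair $(A^N,[A^{N-1}B\ \cdots\ B])$ is controllable. By the fundamental lemma, the phase-zero windows of length $d'=N(\lceil d/N\rceil+1)$ span $\mathscr B|_{d'}$. Since $[A\ B]$ has full row rank, restriction to $[j,j+d-1]$ maps this space onto $\mathscr B|_d$ for $0\le j<N$. ∎

Let $\mathscr C_d\supseteq\mathscr B|_d$ be the space of length-$d$ sequences annihilated by $U_0+\dots+U_{N-1}$. It depends only on the system and the pattern, and it is computed from rich data by linear algebra.

**Definition 1.** The system is *recovered at depth $d$ with margin $b\ge0$* if $d-2b\ge\ell+1$ and the restriction of $\mathscr C_d$ to $[b,d-1-b]$ equals $\mathscr B|_{d-2b}$. It is *recoverable* if this holds for some $d$ and $b$.

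In that case, deleting the first and last $b$ block rows of a basis matrix of $\mathscr C_d$ and taking the left kernel gives a kernel representation. This determines every finite-length behavior.

We call [1, Alg. 1] the *submatrix algorithm*. For $d=\ell+1,\ell+2,\dots$, it accumulates the zero-padded left kernels of all complete submatrices of $\mathscr H_d(w^-)$ of rank $md+n$. It succeeds when the accumulated rows have rank $pd-n$.

Each accumulated row belongs to some $U_j$. Hence success at depth $d$ implies recovery at depth $d$ with margin zero. Conversely, recovery with margin zero implies success by depth $d$ if every $\bar H_j$ has rank $md+n$.

**Example 1.** Let $R(z)=(z-1)^3$, so that $m=0$, $p=1$ and $n=\ell=3$. Take $w(t)=t^2$ on $[0,13]$ and delete the samples with $t\equiv2\pmod3$. At depth $6$, each $\bar H_j$ is a $4\times3$ matrix of rank $3$. The three padded kernel vectors are

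$$
\begin{bmatrix}-1&2&0&-2&1&0\\-1&0&5&-5&0&1\\0&-1&2&0&-2&1\end{bmatrix}.
$$

They have rank $3=pd-n$. The submatrix algorithm therefore succeeds, although the period is less than $\ell+1$.

### B. A time-invariant reformulation

A sequence $x$ belongs to $\mathscr C_d$ exactly when there are $x^0,\dots,x^{N-1}\in\mathscr B|_d$ with $x=x^j$ on $\Omega_j$. We call $(x;x^0,\dots,x^{N-1})$ a *matching family*. A Fourier transform in the phase makes these conditions time-invariant.

Put $\omega=e^{2\pi\mathrm i/N}$ and $\Omega=\{(\tau,i):\tau\in S_i\}$. For $k\in\mathbb Z_N$, define $\Phi_k:\mathbb C^q\to\mathbb C^\Omega$ by $(\Phi_kg)_{(\tau,i)}=\omega^{k\tau}g_i$. Each $\Phi_k$ is injective. Let $\mathscr V_d$ consist of the tuples $v=(v_0,\dots,v_{N-1})$ of $q$-variate length-$d$ sequences satisfying

$$
\sum_k\Phi_kv_k(t)=0\ \text{ for all }t,\qquad (\omega^{kt}v_k(t))_t\in\mathscr B|_d\ \text{ for }k\ne0. \tag{2}
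$$

By (1), these are the equations $M(\sigma)v=0$ that fit inside the window, where

$$
M(z)=\begin{bmatrix}\Phi_0&\Phi_1&\cdots&\Phi_{N-1}\\0&R(\omega z)&&\\\vdots&&\ddots&\\0&&&R(\omega^{N-1}z)\end{bmatrix}. \tag{3}
$$

**Lemma 3.** *The formulas*

$$
x=-v_0,\qquad x^j(t)=\sum_{k\ne0}\omega^{k(t+j)}v_k(t) \tag{4}
$$

*identify $\mathscr V_d$ with the matching families satisfying $\sum_jx^j=0$. Consequently,*

$$
\mathscr C_d=\mathscr B|_d+\{v_0:v\in\mathscr V_d\}. \tag{5}
$$

*Moreover, for each $j$, the elements of $\mathscr B|_d$ that vanish on $\Omega_j$ form a space of dimension at most $\dim\mathscr V_d$.*

*Proof.* By Fourier inversion in $j$, every family with zero sum has a unique expression (4). All $x^j$ are trajectories exactly when the second condition in (2) holds. For $t+j\in S_i$, the difference $x_i^j(t)-x_i(t)$ is entry $(t+j,i)$ of $\sum_k\Phi_kv_k(t)$. This proves the identification.

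Subtracting the mean of the $x^j$ from all members of a matching family produces one with zero sum, which gives (5). Finally, let $y\in\mathscr B|_d$ vanish on $\Omega_j$. The family with $x^j=y$ and all other members zero is matching. Subtracting its mean gives an element of $\mathscr V_d$ with $v_0=y/N$. ∎

The next lemma applies to any row-reduced $R$.

**Lemma 4.**

*(i) If $M(\mu)v=0$ and $R(\mu)v_0\ne0$ for some $\mu\ne0$ and $v\in(\mathbb C^q)^N$, then $\mathscr B$ is not recoverable.*

*(ii) Suppose that $M(\mu)$ is injective for all $\mu\ne0$, that $R(0)$ has rank $p$, and that $\dim\mathscr V_{d_0}\le c$ for some $d_0\ge\ell+1$. Then, for all $d\ge d_0+2c$, the elements of $\mathscr V_d$ vanish on $[c,d-1-c]$, and $\mathscr B$ is recovered at depth $d$ with margin $c$.*

*(iii) In addition to the hypotheses of (ii), suppose that one sample per period is complete. Suppose also that, at each time, the columns indexed by the missing entries are independent both in $R_\infty$ and in $R(0)$. Then, for $d\ge d_0+2c$, the submatrix algorithm succeeds by depth $d$ on data that are rich at depth $d$.*

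*Proof.* (i) By (5), the sequence $\mu^tv_0$ belongs to every $\mathscr C_d$. None of its windows of length $\ell+1$ is a trajectory.

(ii) Let $G_h\subseteq\mathscr V_{d_0}$ consist of the windows that can be continued for $h$ further steps as solutions of (2). A window belongs to $G_{h+1}$ exactly when it has a one-step successor in $G_h$. The decreasing chain $(G_h)$ is therefore constant after its first repetition, and hence for $h\ge c$. Thus a window that can be continued for $c$ steps can be continued forever. The same holds backwards.

It follows that every length-$d_0$ window of $v\in\mathscr V_d$ inside $[c,d-1-c]$ extends to a solution of $M(\sigma)v=0$ on $\mathbb Z$. By the Smith form, there is a polynomial matrix $M'$ with $M'M=z^eI$ for some $e\ge0$. The only solution on $\mathbb Z$ is therefore zero. Recovery follows from (5) and the backward continuation of trajectories.

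(iii) Consider the family (4) of some $v\in\mathscr V_d$. It vanishes on $[c,d-1-c]$, an interval of length at least $\ell+1$. Suppose that it vanishes on $[c,t-1]$, where $d-c\le t<d$. Then (1) gives $R_\infty x^j(t)=0$ for every $j$.

For some phase $j_0$, the sample at position $t$ is complete, so $x(t)=x^{j_0}(t)$. Each difference $x^j(t)-x(t)$ thus lies in $\ker R_\infty$ and is supported on the entries missing at time $t+j$. It is therefore zero. Since $\sum_jx^j(t)=0$, the whole family vanishes at $t$.

The same induction runs backwards with $R(0)$. Hence $\mathscr V_d=0$. By Lemma 3, $\mathscr C_d=\mathscr B|_d$, and richness gives $\operatorname{rank}\bar H_j=md+n$ for all $j$. ∎

## IV. Patterns that yield a kernel representation

### A. Folded patterns and their surplus

For a divisor $Q$ of $N$, the sets $S_i\bmod Q$ form a pattern of period $Q$, which we call the *folded pattern*. It measures every entry that the original pattern measures. Its *surplus* is

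$$
s_Q=\sum_{i=1}^q|S_i\bmod Q|-mQ. \tag{6}
$$

Note that $s_1=p$ and $s_Q\le pQ$. The matrix $M$ has $qN$ columns and $qN+s_N-p$ rows.

For $Y\subseteq\mathbb Z_N$, define

$$
\varphi(Y)=\operatorname{rank}[\Phi_k]_{k\in Y}-m|Y|.
$$

These ranks involve arbitrary submatrices of the Fourier matrix, which may be singular. The following lemma shows that subgroups are the worst case. Its proof uses the intersection argument of Hamidoune's method of atoms [13].

**Lemma 5.** *Let $\alpha\ge0$. If $s_Q\ge p+\alpha(Q-1)$ for all divisors $Q$ of $N$, then $\varphi(Y)\ge p+\alpha(|Y|-1)$ for all nonempty $Y\subseteq\mathbb Z_N$.*

*Proof.* The function $f(Y)=\varphi(Y)-\alpha|Y|$ is submodular:

$$
f(Y\cup Y')+f(Y\cap Y')\le f(Y)+f(Y').
$$

It is translation invariant, because translating $Y$ only rescales the rows of $[\Phi_k]_{k\in Y}$. Among the nonempty sets minimizing $f$, choose a largest one, $H$, translated so that $0\in H$.

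For $h\in H$, the minimizers $H$ and $H+h$ intersect. Their union is then a minimizer, so $H+h=H$. Thus $H$ is a subgroup, say of order $Q$.

The rows $(\omega^{k\tau})_{k\in H}$ depend only on $\tau\bmod Q$, and distinct residues give independent rows. Hence $\varphi(H)=s_Q$, and $f(Y)\ge s_Q-\alpha Q\ge p-\alpha$ for all nonempty $Y$. ∎

### B. The criterion

**Theorem 1.** *Let $n\ge p(N-1)$. A generic system of order $n$ is recoverable if*

$$
s_Q>p\quad\text{for every divisor }Q>1\text{ of }N. \tag{S}
$$

*If (S) fails, a generic system of order $n$ is not recoverable, and the submatrix algorithm fails on all of its trajectories.*

*Proof.* Every row degree is at least $N-1$. By interpolation, for each $\mu\ne0$ the linear map

$$
\mathcal R_n\to(\mathbb C^{p\times q})^N,\qquad R\mapsto(R(\omega^k\mu))_{k\in\mathbb Z_N} \tag{7}
$$

is onto. Also, the tuples $v\in(\mathbb C^q)^N$ supported in $Y$ and satisfying $\sum_k\Phi_kv_k=0$ form a space of dimension $p|Y|-\varphi(Y)$.

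*Sufficiency.* Under (S), Lemma 5 with a small $\alpha>0$ gives $\varphi(Y)>p$ whenever $|Y|\ge2$. Consider the triples $(\mu,[v],R)$ with $\mu\ne0$ and $M(\mu)v=0$, where $[v]$ is a nonzero vector up to scale. Group them according to $Y=\{0\}\cup\{k:v_k\ne0\}$. Since $\Phi_0$ is injective, $|Y|\ge2$.

For fixed $(\mu,[v])$, the equations $R(\omega^k\mu)v_k=0$, $k\in Y\setminus\{0\}$, impose $p(|Y|-1)$ independent conditions on $R$, by (7). The triples belonging to $Y$ therefore form a set of dimension at most

$$
1+\big(p|Y|-\varphi(Y)-1\big)+\dim\mathcal R_n-p(|Y|-1)=\dim\mathcal R_n+p-\varphi(Y). \tag{8}
$$

This is less than $\dim\mathcal R_n$. Hence, for generic $R$, the matrix $M(\mu)$ is injective for all $\mu\ne0$. Apply Lemma 4(ii) with $d_0=\ell+1$ and $c=\dim\mathscr V_{d_0}$.

*Necessity.* Measuring more entries can only shrink $\mathscr C_d$. We may therefore fold the pattern modulo the smallest divisor $Q>1$ with $s_Q\le p$, and then add measured entries until $s_Q=p$. Rename this period $N$. The bound on $n$ still holds, the matrix $M$ is square, and Lemma 5 with $\alpha=0$ gives $\varphi(Y)\ge p$ for all nonempty $Y$.

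Write $\det M(z)=\Delta(R(\omega z),\dots,R(\omega^{N-1}z))$. The count (8), with $\mu=1$ fixed, now gives dimension at most $\dim\mathcal R_n-1$. Thus $\Delta$ is a nonzero polynomial. It is homogeneous of degree $p$ in each matrix argument.

Suppose that $\det M(z)=a(R)z^e$ identically in $R$ and $z$. Comparing $z=\omega$ with $z=1$ and using (7), we obtain

$$
\Delta(X_2,\dots,X_{N-1},X_0)=\omega^e\Delta(X_1,\dots,X_{N-1})
$$

for arbitrary matrices $X_0,\dots,X_{N-1}$. This is impossible, because only the left side depends on $X_0$. Hence, for generic $R$, the polynomial $\det M(z)$ has at least two nonzero coefficients. It therefore has a root $\mu\ne0$, with a null vector $v\ne0$.

It remains to exclude $R(\mu)v_0=0$. Count the triples satisfying this additional equation, now taking $Y$ to be the support of $v$. There are $p|Y|$ independent conditions on $R$, so the dimension is at most $\dim\mathcal R_n-\varphi(Y)<\dim\mathcal R_n$. Thus $R(\mu)v_0\ne0$ for generic $R$, and Lemma 4(i) applies. ∎

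## V. The required Hankel depth

Under (S), define

$$
\gamma=\max_{Q\mid N,\ Q>1}\ \frac{Q-1}{s_Q-p}. \tag{9}
$$

A heuristic count explains this number. Each of the $Q$ phases of a folded pattern should supply about $ds_Q/Q-n$ annihilators, and $pd-n$ are needed in total. This suggests $d(s_Q-p)\ge(Q-1)n$. However, annihilators from different phases are largely shifts of one another and could have further dependencies. The next theorem shows that these cost only a bounded additional depth.

**Theorem 2.** *Let (S) hold. There are constants $c$ and $K$, depending only on the pattern and on $m$, such that the following hold for every $n\ge p(N-1)$ and a generic system of order $n$.*

*(i) The hypotheses of Lemma 4(ii) hold with $d_0+2c\le\gamma n+K$. In particular, the system is recovered with margin $c$ at every depth $d\ge\gamma n+K$.*

*(ii) Recovery at depth $d$ with margin $b$ requires $d\ge\gamma n-K-2pb$.*

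The proof is given in the Appendix. For a large class of patterns, no margin is needed.

**Corollary 1.** *Suppose that one sample per period is complete and that no sample lacks more than $p$ entries. Consider a generic system of order $n\ge p(N-1)$. If (S) fails, so does the submatrix algorithm. If (S) holds and the data are rich at depth $\lceil\gamma n+K\rceil$, the algorithm succeeds, and it stops at a depth $d$ with*

$$
|d-\gamma n|\le K+1.
$$

*Proof.* Generically, any $p$ columns of $R_\infty$ or of $R(0)$ are independent. Theorem 2(i) and Lemma 4(iii) give success and the upper bound on $d$. Theorem 2(ii) with $b=0$ gives the lower bound. The negative statement is part of Theorem 1. ∎

**Remark 1.** For $m\ge1$, generic systems are controllable. Lemma 2 and Theorem 2 then give a fundamental lemma for every pattern satisfying (S), with a record length linear in $n$. The excitation condition concerns the applied input, including its unrecorded entries. In the setting of Corollary 1, the rank tests of the algorithm certify the result from the recorded entries alone.

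## VI. Completely measured inputs

If only outputs are missing, explicit conditions can replace genericity and the bound on the order.

**Theorem 3.** *Suppose that all inputs are measured. Let $\mathscr B$ have a realization $(A,B,C,D)$ of order $n\ge1$ that is observable from each single output. Assume that the $N$th powers of the $n$ eigenvalues of $A$ are nonzero and distinct. Then $\mathscr B$ is recoverable if and only if (S) holds. If (S) holds and one sample per period is complete, the submatrix algorithm succeeds on data that are rich at a sufficiently large depth.*

*Proof.* Here $s_Q\ge p$, with equality exactly when each output set $S_i$ lies in one residue class modulo $Q$.

Let $M(\mu)v=0$ with $\mu\ne0$. Fourier inversion on the input channels shows that the input components of all $v_k$ vanish. For $k\ne0$, the sequence $(\omega^k\mu)^tv_k$ is then a free response. Thus $v_k=0$ unless $\omega^k\mu$ is an eigenvalue, which happens for at most one $k$. If $v\ne0$, such a $k\ne0$ exists, and all output components of $v_k$ are nonzero by observability.

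The remaining equations are $v_{0,i}=-\omega^{k\tau}v_{k,i}$ for each output $i$ and all $\tau\in S_i$. They are solvable exactly when $s_Q=p$, where $Q$ is the order of $\omega^k$.

Under (S), the matrix $M(\mu)$ is therefore injective for all $\mu\ne0$. The output blocks of $R_\infty$ and $R(0)$ are invertible, because the system is proper and $A$ is invertible. Parts (ii) and (iii) of Lemma 4 give the positive claims.

If $s_Q=p$ for some $Q>1$, take $k=N/Q$ and $\mu=\omega^{-k}\lambda$ for an eigenvalue $\lambda$. The resulting $v_0$ is nonzero and has zero input components. Since $\mu$ is not an eigenvalue, $R(\mu)v_0\ne0$, and Lemma 4(i) applies. ∎

## VII. Examples

### A. Common patterns

Evaluating (6) and (9) gives the following table.

| Pattern in each period | Condition (S) | $\gamma$ |
|---|---|---|
| $p$ entries of one sample are lost | $N\ge3$ | $\dfrac{N-1}{p(N-2)}$ |
| $h$ consecutive whole samples are lost | $qh<p(N-1)$ | $\dfrac{N-1}{p(N-1)-qh}$ |
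| All inputs and two consecutive output samples are measured | always holds | $\dfrac{N-1}{p}$ |

Corollary 1 covers the first and third rows. For generic systems with $n\ge p(N-1)$, the first row proves the behavior observed in [1, Sec. VIII]. For $N=\ell+1$ and $n=p\ell$, it gives $\lceil\gamma n\rceil=\ell+2$, which agrees with the depth in [1, Thm. 4]. For $N=3$, the depth is $2\ell+O(1)$.

### B. The loss rate does not decide success

Let $m=p=1$, let whole samples be lost, and consider a generic system of order at least $11$.

- Losing every third sample gives $s_3=1$, so recovery fails.
- Losing three consecutive samples out of every eight removes more data. Yet $(s_2,s_4,s_8)=(2,4,2)$, so recovery succeeds at depth $7n+O(1)$.
- Measuring the residues $\{0,1,3,4,6,7,9\}$ modulo $12$ gives $s_{12}=2$ but $s_3=1$. Recovery fails because of a proper divisor.

The first pattern also shows that the bound on the order cannot be lowered in general. For $n=1$, it contains complete windows of length $\ell+1$, and the system is recoverable although (S) fails.

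### C. A margin can be necessary

Let $m=1$, $p=2$, $N=4$, $S_1=S_2=\{0,1,2\}$ and $S_3=\{3\}$. Then $s_2=s_4=3$, so (S) holds.

The first block of any annihilator lies in the row space of $R(0)$. Generically, that space contains no nonzero vector supported on the third variable. Since this variable is always measured alone, no element of any $U_j$ involves $x_3(0)$. A unit impulse in that position belongs to $\mathscr C_d$ but not to $\mathscr B|_d$, so margin zero is impossible.

## VIII. Discussion and Conclusions

For generic systems of order at least $p(N-1)$, the surpluses of the folded patterns decide whether complete Hankel submatrices yield a kernel representation. The same numbers determine the depth up to an additive constant. A period shorter than the lag is not in itself an obstacle.

Failure of (S) means that the annihilators found in this way admit spurious trajectories. It does not exclude identification by other means, such as the matrix root in [6]. Outside the settings of Corollary 1 and Theorem 3, our positive results concern the matrices $\bar H_j$ with a margin, rather than the unmodified submatrix algorithm. We have not computed $K$, classified patterns with missing inputs for $n<p(N-1)$, or analyzed noise.

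## Appendix

### A. Independence of generic subspaces

The following lemma adapts the stationarity argument of Ådlandsvik and Nenashev, as presented and generalized in [14, Sec. 3]. A dimension condition replaces the irreducible group action assumed in [14].

Let $E$ be a finite-dimensional complex vector space. Let $F(\theta):\mathbb C^h\to E$ be a linear map depending polynomially on parameters $\theta$, and put $\mathbb F=\mathbb C(\theta)$. For an $\mathbb F$-subspace $X\subseteq\mathbb F^h$, let $E(X)$ be the smallest subspace of $E$ with $F(\theta)X\subseteq E(X)\otimes\mathbb F$. It is spanned by the coefficients of the polynomials $F(\theta)\beta(\theta)$, where $\beta$ ranges over a polynomial basis of $X$.

**Lemma 6.** *If $\dim E(X)\ge(\nu+h)\dim X$ for every $X$, then $[F(\theta_1)\ \cdots\ F(\theta_\nu)]$ is injective for generic $\theta_1,\dots,\theta_\nu$.*

*Proof.* Work over the field of rational functions in independent parameters $\theta,\theta_1,\theta_2,\dots$. Put

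$$
V_j=\sum_{a=1}^j\operatorname{im}F(\theta_a),\qquad X_j=\{\beta:F(\theta)\beta\in V_j\}.
$$

If the conclusion fails, then $X_{\nu-1}\ne0$ by symmetry. The spaces $X_j$ increase and have dimension at most $h$. Hence $X_j=X_{j+1}\ne0$ for some $j<\nu+h$.

The reduced echelon basis of this space is symmetric in $\theta_1,\dots,\theta_{j+1}$ and does not involve $\theta_{j+1}$. It therefore involves only $\theta$, and defines a subspace $X\subseteq\mathbb F^h$ of some dimension $e>0$. The space $V_j$ contains $F(\theta)X$ and does not involve $\theta$. Comparing coefficients in $\theta$ gives $E(X)\subseteq V_j$.

For $i<j$, the preimage of $V_i+E(X)$ under $F(\theta)$ thus lies in $X_j$ and has dimension at most $e$. Renaming $\theta$ as $\theta_{i+1}$ yields

$$
\dim(V_{i+1}+E(X))\ge\dim(V_i+E(X))+h-e.
$$

Summing gives $jh\ge\dim V_j\ge\dim E(X)+j(h-e)$. Hence $\dim E(X)\le je<(\nu+h)e$, a contradiction. ∎

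### B. Proof of Theorem 2

We start from a system of fixed order and add exponential modes. Since $s_Q\le pQ$, we have $\gamma\ge1/p$. Lemma 5 gives

$$
\varphi(Y)\ge p+(|Y|-1)/\gamma\qquad(Y\ne\emptyset). \tag{10}
$$

**Step 1: Reduction to special systems.** Fix a generic $R^0\in\mathcal R_{n_0}$, where $n_0=p(N-1)$, and let $\mathscr B^0$ be its behavior. By the proof of Theorem 1 and Lemma 4(ii), the elements of $\mathscr V_d(\mathscr B^0)$ are supported within a fixed distance of the ends of the window. Hence there is a constant $c$ with

$$
\dim\mathscr V_d(\mathscr B^0)\le c\qquad\text{for all }d\ge N. \tag{11}
$$

A generic mode $\lambda^tg$, with parameter $\theta=(\lambda,g)\in\mathbb C\times\mathbb C^q$, can be added to a behavior as follows. Take a row $r_1$ of smallest degree, so that generically $r_1(\lambda)g\ne0$. Subtract constant multiples of $r_1$ from the other rows so that they annihilate the mode, and then multiply $r_1$ by $z-\lambda$. The matrix stays row reduced, its row degrees still differ by at most one, and its order increases by one.

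Adding $\nu=n-n_0$ generic modes gives a system $\mathscr B^*$, represented in $\mathcal R_n$, with

$$
\mathscr B^*|_d=\mathscr B^0|_d\oplus\operatorname{span}\{(\lambda_a^tg_a)_t:a\in[1,\nu]\}\qquad(d\ge\ell+1).
$$

By (1), both $\dim\mathscr V_d$ and $\dim U_j$ are nullities of matrices that depend affinely on $R$. For each $d$, their generic values are therefore at most their values at $\mathscr B^*$.

**Step 2: The effect of the added modes.** Let $W\subseteq(\mathbb C^\Omega)^d$ consist of the sequences $\sum_k\Phi_kv_k(t)$ with $v_0$ arbitrary and $(\omega^{kt}v_k(t))_t\in\mathscr B^0|_d$ for $k\ne0$. Put $E=(\mathbb C^\Omega)^d/W$, and define $F(\theta):\mathbb C^{N-1}\to E$ by

$$
F(\theta)\beta=\Big(\sum_{k\ne0}\beta_k(\omega^{-k}\lambda)^t\Phi_kg\Big)_t+W.
$$

If $[F(\theta_1)\ \cdots\ F(\theta_\nu)]$ is injective, no added mode can occur in a solution of (2). In that case $\mathscr V_d(\mathscr B^*)=\mathscr V_d(\mathscr B^0)$. To apply Lemma 6, we need a lower bound on $\dim E(X)$ for every $X\subseteq\mathbb F^{N-1}$.

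**Step 3: Functionals on $E$.** Let $\Xi$ be the $\mathbb C(z)$-space of rational rows $\xi$, indexed by $\Omega$, such that

$$
\xi\Phi_0=0,\qquad \xi(z)\Phi_k=\eta_k(z)R^0(\omega^kz)\quad(k\ne0)
$$

for some rational rows $\eta_k$. Clear denominators to obtain a basis $(\xi_a)$ for which both the $\xi_a$ and their multipliers $\eta_k$ are polynomial. Let $\delta$ bound the degrees of the $\xi_a$. It is independent of $n$ and $d$.

A $\mathbb C[z]$-combination $\xi$ of this basis, of degree less than $d$, defines the functional $y\mapsto(\xi(\sigma)y)(0)$. This functional vanishes on $W$. Its value on $F(\theta)\beta$ is $\Psi(\xi)\beta$, where

$$
\Psi(\xi)=\big(\xi(\omega^{-k}\lambda)\Phi_kg\big)_{k\ne0}\in\mathbb F^{1\times(N-1)}.
$$

This formula defines $\Psi$ on all of $\Xi$. For rational $f$, it satisfies

$$
\Psi(f(z^N)\xi)=f(\lambda^N)\Psi(\xi),\qquad\Psi(z\xi)=\lambda\Psi(\xi)\Lambda, \tag{12}
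$$

where $\Lambda=\operatorname{diag}(\omega^{-k})_{k\ne0}$. Thus

$$
\Sigma(X)=\{\xi\in\Xi:\Psi(\xi)X=0\}
$$

is a subspace over $\mathbb C(z^N)$. Let $\psi(X)$ be its codimension in $\Xi$ over that field.

The rows $z^j\xi_a$, $0\le j<N$, form a basis of $\Xi$ over $\mathbb C(z^N)$. Choose $\psi(X)$ of them that are independent modulo $\Sigma(X)$. Their multiples by $z^{Ni}$, for $0\le i<\lfloor(d-\delta)/N\rfloor$, have degree less than $d$ and are $\mathbb C$-independent modulo $\Sigma(X)$. They therefore restrict to independent functionals on $E(X)$, so that

$$
\dim E(X)\ge\psi(X)\lfloor(d-\delta)/N\rfloor. \tag{13}
$$

**Step 4: A lower bound on $\psi$.** We claim that

$$
\psi(X)\ge N\dim X/\gamma. \tag{14}
$$

We have $\Sigma(X+X')=\Sigma(X)\cap\Sigma(X')$ and $\Sigma(X\cap X')\supseteq\Sigma(X)+\Sigma(X')$. Hence the function $\psi(X)-N\dim X/\gamma$ is submodular on subspaces. It takes finitely many values, and a sum of minimizers is a minimizer. It therefore has a unique largest minimizer $X$, and it suffices to prove (14) for this $X$.

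By (12), $\Sigma(\Lambda X)=z^{-1}\Sigma(X)$. Thus $\Lambda X$ is also a minimizer, and $\Lambda X=X$. The diagonal entries of $\Lambda$ are distinct. So $X$ is spanned by the coordinate vectors indexed by $Y\setminus\{0\}$, for some set $Y\ni0$.

It follows that $\Sigma(X)$ is the annihilator, over $\mathbb C(z)$, of the space

$$
\sum_{k\in Y}\operatorname{im}\Phi_k+\sum_{k\notin Y}\Phi_k\ker R^0(\omega^kz).
$$

Denote the dimension of this space by $\rho(Y)$. Since $\Xi$ is the annihilator for $Y=\{0\}$, we have

$$
\psi(X)=N\big(\rho(Y)-\rho(\{0\})\big),\qquad\rho(\{0\})\le q+m(N-1)=mN+p.
$$

By (7), the kernels of the matrices $R^0(\omega^k)$ are independent generic $m$-dimensional subspaces. Specializing to $z=1$ cannot increase the dimension above. Apply Lemma 1 modulo $\sum_{k\in Y}\operatorname{im}\Phi_k$, with $m$ copies of $\operatorname{im}\Phi_k$ for each $k\notin Y$. Together with (10), this gives

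$$
\rho(Y)\ge mN+\min_{Y'\supseteq Y}\varphi(Y')\ge mN+p+(|Y|-1)/\gamma.
$$

Since $\dim X=|Y|-1$, claim (14) follows.

**Step 5: The upper bound.** Set $d_0=\lceil\gamma n\rceil+\delta+N$, which is at least $\ell+1$. At this depth, (13) and (14) give

$$
\dim E(X)\ge n\dim X\ge(\nu+N-1)\dim X
$$

for every $X$. Lemma 6, Step 2 and (11) imply $\dim\mathscr V_{d_0}(\mathscr B^*)\le c$. By Step 1, the same bound holds for a generic system of order $n$. Generically, $R(0)$ has rank $p$, and $M(\mu)$ is injective for all $\mu\ne0$ by the proof of Theorem 1. This proves (i) for any $K\ge1+\delta+N+2c$.

**Step 6: The lower bound.** Only the finitely many depths $\ell+1\le d\le\gamma n$ need consideration. Let $Q$ attain the maximum in (9). Denote the measured positions and annihilator spaces of the pattern folded modulo $Q$ by $\Omega_j'$ and $U_j'$, $j\in\mathbb Z_Q$. Then $U_j\subseteq U'_{j\bmod Q}$ and

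$$
|\Omega_j'|\le md+ds_Q/Q+qN.
$$

By Lemma 3 and (11), the restriction of $\mathscr B^0|_d$ to $\Omega_j'$ has dimension at least $md+n_0-c$. For $\mathscr B^0$, we thus have $\dim U_j'\le ds_Q/Q-n_0+qN+c$.

A nonzero annihilator does not vanish on a generic mode. Each added mode therefore lowers $\dim U_j'$ by one, until it reaches zero. By Step 1, a generic system of order $n$ satisfies

$$
\dim U_j'\le\max\{0,\ ds_Q/Q-n+qN+c\}. \tag{15}
$$

Recovery with margin $b$ implies $\dim\mathscr C_d\le m(d-2b)+n+2qb$. Equivalently,

$$
\dim\sum_jU_j\ge p(d-2b)-n.
$$

The right side is positive, so the maximum in (15) is its second term. Summing (15) over the $Q$ phases gives

$$
d(s_Q-p)\ge(Q-1)n-2pb-N(qN+c).
$$

Dividing by $s_Q-p\ge1$ proves (ii) for any $K\ge N(qN+c)$. ∎
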